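\documentclass[10pt,conference]{IEEEtran}
\usepackage{times,amsmath,amssymb}
\def\beginofproof{\noindent {\bf Proof. }}
\def\endofproof{\hfill\rule{6pt}{6pt}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{Stopping Sets and Stopping Redundancy of BCH Codes and Other
Asymptotically Optimal Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For fixed $t$, a binary linear code of length $n\to\infty$ and distance at
least $2t+1$ has redundancy at least $(t-o(1))\log_2 n$. Hamming and BCH
codes attain this bound. We prove that every family attaining it needs at
least $(2^{t-1}-o(1))\log_2 n$ parity checks for iterative decoding to
correct all patterns of $2t$ erasures, and that all its long full-rank
parity-check matrices have stopping distance at most $2\log_2t+4$. For long
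primitive BCH codes, we show that the number of checks needed is
$4^t\log_2 n$ up to a factor $O(t)$. We also find, for every full-rank
parity-check matrix of these codes, the asymptotic number of stopping sets of
each fixed size above a threshold close to $\log_2t$. Finally, for random
linear codes of distance four, we show that the stopping redundancy is
asymptotic to $3\log_2n/(3-\log_25)$.
\end{abstract}

\section{Introduction}

Consider a binary linear code $\cal C$ of length $n$, redundancy $r$, and
minimum distance $d$. A parity-check matrix $\bf H$ for $\cal C$ is a matrix
whose rows span the dual code. It has $N\ge r$ rows, and we call it
{\em full-rank} if $N=r$. A set of positions is a {\em stopping set} if no row
of $\bf H$ has exactly one non-zero entry in these positions. The iterative
erasure decoder fails exactly when a non-empty stopping set is erased
\cite{DPTRU}. We write $S_l$ for the number of stopping sets of size $l$, and
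$s$ for the {\em stopping distance}, the least $l\ge1$ with $S_l>0$.

For $l\le d$, let $\rho_l$ be the least number of rows in a parity-check
matrix for $\cal C$ with $s\ge l$ \cite{HMLH}. Thus $\rho_{l+1}$ checks are
necessary and sufficient to correct every pattern of $l$ erasures
iteratively. The number $\rho_d$ is the {\em stopping redundancy} of Schwartz
and Vardy \cite{SV}. Logarithms are to base two, and we put
$$e_l=l-\log(2^l-l)=-\log(1-l/2^l).$$
We have $1=e_1=e_2>e_3>e_4>\cdots$ and
\begin{equation}\label{el}
(l/2^l)\log e\le e_l\le 2l/2^l.
\end{equation}

McEliece \cite{McE} counted the stopping sets of size three in the full-rank
matrix of a Hamming code. Abdel-Ghaffar and Weber \cite{AW} counted those of
every size and deduced, for fixed $l\ge3$, that
\begin{equation}\label{AWasym}
S_l\sim n^{l-e_l}/l!.
\end{equation}
This far exceeds the number of codewords of weight $l$. Still, a Hamming code
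has $s=d$ without any redundant row. We ask what happens for the codes that
take the place of Hamming codes at larger distances.

Fix $t\ge1$. We call a sequence of codes with $n\to\infty$ and $d\ge2t+1$
{\em asymptotically optimal} if
$$r=(t+o(1))\log n,$$
which is the smallest redundancy allowed by the Hamming bound. Primitive BCH
codes are the standard example. For $t\ge2$, their full-rank matrices are no
longer column permutations of each other, so a converse must cover every
choice of rows.

The probabilistic bound of Han and Siegel \cite{HS} gives
$\rho_{2t+1}=O(4^t\log n)$ for these codes. The counting bound of \cite{SV},
applied to a long BCH code, gives about $4^t/(2t)$, which does not grow with
$n$. Hehn {\em et al.} \cite{HMLH} refined that bound by inclusion and
exclusion and studied cyclic parity-check matrices of BCH codes. As far as we
know, the best lower bound for fixed $t$ and large $n$ has remained the
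trivial one, $r\sim t\log n$. Bounds for locally thin families \cite{AFK},
which apply to arbitrary matrices, cannot exceed this order (see
Example~\ref{ExSparse}). For the generic erasure correcting sets of Hollmann
and Tolhuizen \cite{HT}, Ahlswede and Aydinian \cite{AA} proved that
$2^{\lfloor l/2\rfloor-1}(r-l+2)$ checks are needed for $l$ erasures. Such a
set must handle every $l$ independent vectors of length $r$, so this bound
does not apply to a particular code with $n\ll2^r$.

We prove that the dependence on $t$ is exponential for {\em every}
asymptotically optimal sequence:
\begin{equation}\label{main}
\rho_{2t+1}\ge(2^{t-1}-o(1))\log n.
\end{equation}
For BCH codes we find the base of the exponential, which is four. We also
extend (\ref{AWasym}) to all their full-rank matrices, for fixed $l$ with
$te_l<1/2$.

Section~II compares the stopping set enumerator of a linear code with that of
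a Hamming code of the same redundancy. Section~III applies the comparison to
BCH codes, and Section~IV proves (\ref{main}). Section~V shows that
McEliece's exponent $\log5$ determines the exact asymptotic stopping
redundancy of random codes of distance four.

\section{Estimating the Stopping Set Enumerator for Linear Codes}

Let $V=\mathbb{F}_2^r$, and let $h_1,\ldots,h_n\in V$ be the columns of one
full-rank parity-check matrix for $\cal C$. Each dual codeword equals
$(a(h_1),\ldots,a(h_n))$ for a unique linear form $a\in V^*$. We therefore
regard the rows of any parity-check matrix $\bf H$ as a list of $N$ forms
spanning $V^*$. Define
$$\beta(a)={1\over n}\sum_{p=1}^n(-1)^{a(h_p)},\qquad
\epsilon=\max_{a\ne0}|\beta(a)|.$$

The {\em weight} of a row $a$ on $(x_1,\ldots,x_l)\in V^l$ is the number of
indices $i$ with $a(x_i)=1$. The tuple is {\em stopping} if no row has weight
one on it. Let $P_l$ be the probability that a uniformly random tuple in
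$V^l$ is stopping. If $\bf H$ is full-rank, its rows are a basis of $V^*$, so
\begin{equation}\label{Pfull}
P_l=(1-l/2^l)^r=2^{-re_l}.
\end{equation}
This is the count used in \cite{AW} to explain (\ref{AWasym}).

\begin{lemma}\label{LemCoset}
Let $x_1,\ldots,x_{l-1}\in V$, and let $L$ be the span of the rows of weight
at most one on $(x_1,\ldots,x_{l-1})$. Then $(x_1,\ldots,x_l)$ is stopping if
and only if $a(x_1+\cdots+x_l)=0$ for all $a\in L$.
\end{lemma}
\beginofproof A row of weight at least two on $(x_1,\ldots,x_{l-1})$ imposes
no condition on $x_l$. A row of weight zero requires $a(x_l)=0$, and a row of
weight one requires $a(x_l)=1$. In both cases the requirement is
$a(x_1+\cdots+x_l)=0$, which is linear in $a$.
\endofproof

Thus the vectors completing a given tuple form a coset of a subspace. Sets
with small bias have nearly the expected share of their points in each coset
\cite{NN}, and we apply this fact to one column at a time.

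\begin{theorem}\label{ThmTransfer}
For every parity-check matrix for $\cal C$ with $N$ rows, and $1\le l\le n$,
\begin{equation}\label{transfer}
\left|{S_l\over\binom nl}-P_l\right|\le l\epsilon+{l^2\over2n}
\end{equation}
and
\begin{equation}\label{Plow}
P_l\ge2^{-Nl/2^{l-1}}.
\end{equation}
\end{theorem}
\beginofproof Fix all entries of a tuple but one, and let $\sigma$ be their
sum. By Lemma~\ref{LemCoset}, the indicator that the remaining entry $x$
makes the tuple stopping is
$${1\over|L|}\sum_{a\in L}(-1)^{a(\sigma)}(-1)^{a(x)}.$$
Its mean over $x\in V$ is $1/|L|$. Its mean over $x=h_1,\ldots,h_n$ differs
from this by at most $\epsilon$.

Start with $l$ independent uniform vectors and replace them, one at a time,
by the columns at independent uniform positions. The probability of a
stopping tuple changes by at most $l\epsilon$ in total. Conditioning on the
positions being distinct changes it by at most $\binom l2/n$, and turns it
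into $S_l/\binom nl$. This proves (\ref{transfer}).

A non-zero row has weight at most one on a uniform $(l-1)$-tuple with
probability $l/2^{l-1}$. Hence $\E\dim L\le Nl/2^{l-1}$. Since
$P_l=\E\,2^{-\dim L}$, Jensen's inequality gives (\ref{Plow}).
\endofproof

Setting $S_l=0$ gives the following bound.

\begin{corollary}\label{CorBias}
For $1\le l<d$,
$$\rho_{l+1}\ge{2^{l-1}\over l}\log{1\over l\epsilon+l^2/(2n)}.$$
\end{corollary}

For comparison we use the argument of Han and Siegel \cite[Theorem 3]{HS}, in
a form that needs no additional rows to complete the rank.

\begin{lemma}\label{LemHS}
For $1\le l<d$,
$$\rho_{l+1}\le\max\left\{r,\left\lceil{l\log n+2\over e_l}\right\rceil\right\}.$$
The second entry of the maximum is at most $2^l(\log n+2/l)\ln2+1$.
\end{lemma}
\beginofproof Let $N$ be the maximum, and choose $N$ independent uniform
forms in $V^*$. They span $V^*$ with probability at least
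$\prod_{i\ge1}(1-2^{-i})>0.28$. Any $j\le l$ columns are linearly
independent, so their positions form a stopping set with probability
$2^{-Ne_j}\le2^{-Ne_l}$. There are at most $n^l$ non-empty sets of at most
$l$ positions, and $n^l2^{-Ne_l}\le1/4$. Hence some choice spans $V^*$ and
has $s>l$. The last assertion follows from (\ref{el}).
\endofproof

\section{Stopping Sets and Stopping Redundancy of BCH Codes}

In this section, $\cal C$ is the narrow-sense binary BCH code of length
$n=2^m-1$ and designed distance $2t+1$, where $1\le t\le2^{m/2-1}$. We use
three facts from \cite[Chapter 9]{MS}. The redundancy is $r=tm$. The distance
is at least $2t+1$, with equality for fixed $t$ and large $m$. By the
Carlitz--Uchiyama bound, the weight of each non-zero dual codeword differs
from $2^{m-1}$ by at most $(t-1)2^{m/2}$. It follows that
\begin{equation}\label{CU}
\epsilon\le{2(t-1)2^{m/2}+1\over2^m-1}\le2t\,2^{-m/2}.
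\end{equation}

Let $l_0(t)$ be the least $l$ with $te_l<1/2$. By (\ref{el}),
$l_0(t)=\log t+\log\log t+O(1)$ for $t\ge2$. Table~I gives its first values.

\begin{table}
\caption{$l_0(t)$ for $1\le t\le35$}
$$\begin{array}{|c||c|c|c|c|c|c|c|}\hline
t&1&2&3&\mbox{4--6}&\mbox{7--10}&\mbox{11--19}&\mbox{20--35}\\ \hline
l_0(t)&4&5&6&7&8&9&10\\ \hline
\end{array}$$
\end{table}

\begin{theorem}\label{ThmEnum}
Fix $t\ge1$ and $l\ge l_0(t)$. As $m\to\infty$, uniformly over all full-rank
parity-check matrices of the BCH code,
$$S_l\sim{n^{l-te_l}\over l!}.$$
Moreover, iterative decoding of a uniformly random set of $l$ erasures fails
with probability $(1+o(1))n^{-te_l}$.
\end{theorem}
\beginofproof By (\ref{Pfull}), (\ref{transfer}), and (\ref{CU}), for
$1\le j\le l$,
$${S_j\over\binom nj}=(n+1)^{-te_j}+O(n^{-1/2}),$$
with a constant that does not depend on the matrix. Since $te_l<1/2$, the
case $j=l$ gives the first assertion. The failure probability lies between
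$S_l/\binom nl$ and $\sum_{j=1}^l\binom ljS_j/\binom nj$. As $l\ge4$, we have
$e_j>e_l$ for $j<l$, so the terms with $j<l$ are $o(n^{-te_l})$.
\endofproof

For $t=1$ the formula agrees with (\ref{AWasym}). For larger $t$, it shows
that no choice of basis for the dual code changes the leading term.

\begin{example}
Every full-rank matrix of a long double-error-correcting BCH code has
$S_5\sim n^{5-2e_5}/120$, where $5-2e_5\approx4.51$. Every full-rank matrix
of a sufficiently long BCH code of distance $71$ has a stopping set of size
$10$.
\end{example}

We now allow redundant rows. In the next result, $t$ need not be fixed.

\begin{theorem}\label{ThmBCH}
For $2\le t\le2^{m/2-1}$ and $3\le l\le2t$, the BCH code satisfies
$${2^l\over4l}\left(m-2\log(5t^2)\right)\le\rho_{l+1}\le\max\{t,2^l\}\,m.$$
In particular, for fixed $t\ge2$ and $m\to\infty$,
$$(1-o(1)){4^tm\over8t}\le\rho_d\le4^tm.$$
\end{theorem}
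\beginofproof The assumptions imply $m\ge4$. From (\ref{CU}),
$$l\epsilon+{l^2\over2n}\le4t^22^{-m/2}+{2t^2\over n}\le5t^22^{-m/2},$$
and Corollary~\ref{CorBias} gives the lower bound. The upper bound follows
from Lemma~\ref{LemHS}, because $(m+2/3)\ln2+1/8\le m$. For the last
assertion, take $l=2t$.
\endofproof

\section{Bounding the Stopping Redundancy of All Asymptotically Optimal Codes}

An asymptotically optimal code may have $\epsilon$ close to one, in which
case (\ref{transfer}) gives no information. We show instead that its biased
dual codewords span a small space. The proof follows the entropy proof of
Chang's inequality by Impagliazzo, Moore, and Russell \cite{IMR}.

\begin{lemma}\label{LemChang}
Suppose that $d\ge2t+1$, and put
$$\Delta=r-\left(1-{t^2\over n}\right)\log\binom nt.$$
For $\eta>0$, let $U$ be the span of the forms $a$ with $|\beta(a)|>\eta$.
Then $\dim U\le2\Delta\eta^{-2t}$.
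\end{lemma}
\beginofproof Let $Y$ be the sum of the columns at $t$ independent uniform
positions. These positions are distinct with probability at least $1-t^2/n$.
Since $d\ge2t+1$, distinct $t$-sets of positions have distinct sums.
Conditioning does not increase entropy, so the entropy of $Y$ is at least
$(1-t^2/n)\log\binom nt=r-\Delta$.

Choose a basis of $U$ among the forms with $|\beta(a)|>\eta$, and extend it
to a basis of $V^*$. The values of the $r$ basis forms determine $Y$. For
every form $a$ we have $\E(-1)^{a(Y)}=\beta(a)^t$, and a bit $X$ with
$\E(-1)^X=\theta$ has entropy at most $1-\theta^2/2$. By subadditivity, the
entropy of $Y$ is at most $r-(\eta^{2t}/2)\dim U$. Comparing the two bounds
proves the lemma.
\endofproof

Next we build a stopping set by giving each of $j$ positions a partner. The
partner must imitate its position only on the rows that vanish at the other
$j-1$ positions. Restricting to such rows is a familiar step in lower bounds
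for covering arrays; see, e.g., \cite{SB}.

\begin{lemma}\label{LemTwin}
Let $p_1,\ldots,p_j$ be distinct positions. For each $i$, let $L_i$ be the
span of the rows of $\bf H$ that vanish on $h_{p_k}$ for all $k\ne i$.
Suppose that, for each $i$, at least $2j$ positions $q$ satisfy
\begin{equation}\label{twin}
a(h_q)=a(h_{p_i})\quad\mbox{for all }a\in L_i.
\end{equation}
Then $\bf H$ has a stopping set of size $2j$.
\end{lemma}
\beginofproof Choose $q_i$ satisfying (\ref{twin}), successively for
$i=1,\ldots,j$, so that $p_1,\ldots,p_j,q_1,\ldots,q_j$ are distinct. This is
possible because at most $2j-1$ positions are excluded at each step.

Consider the weight of a row on $p_1,\ldots,p_j$. If it is zero, the row lies
in every $L_i$ and therefore vanishes at every $q_i$. If it is one, with the
one at $p_i$, the row lies in $L_i$ and has a second one at $q_i$. Otherwise
it is already at least two. So no row has weight one on the $2j$ positions.
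\endofproof

Together, these two lemmas yield our main result.

\begin{theorem}\label{ThmMain}
Fix integers $t,j\ge1$ and a real $\gamma>0$. Consider a sequence of binary
linear codes with $n\to\infty$, $d\ge2t+1$, and $r=(t+o(1))\log n$. For all
sufficiently large $n$, every parity-check matrix with
$$N\le(2^{j-1}-\gamma)\log n$$
rows has a stopping set of size $2j$.
\end{theorem}
\beginofproof In Lemma~\ref{LemChang} we have $0\le\Delta=o(\log n)$. Take
$$\eta=\left({\Delta+1\over\log n}\right)^{1/(4t)}.$$
Then $\eta\to0$ and $\dim U\le2\sqrt{(\Delta+1)\log n}=o(\log n)$. Every form
outside $U$ has $|\beta(a)|\le\eta$. All estimates below are uniform in
$\bf H$.

Group the rows outside $U$ by their cosets modulo $U$. Call such a coset
{\em crowded} if it contains at least $2^{j-1}$ rows. Let $N_1$ be the number
of rows in crowded cosets, so that there are at most $2^{1-j}N_1$ crowded
cosets. Let $\cal R$ be the list of the other rows outside $U$, and let $N_2$
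be its length.

Choose $p_1,\ldots,p_j$ independently and uniformly, and define $L_i$ as in
Lemma~\ref{LemTwin}. Let $X_i$ count the rows in $\cal R$ that vanish on
$h_{p_k}$ for all $k\ne i$. The rows in one coset span at most one dimension
modulo $U$, so
\begin{equation}\label{dimL}
\dim L_i\le\dim U+2^{1-j}N_1+X_i.
\end{equation}
A row $a$ in $\cal R$ is counted by $X_i$ with probability
$$\left({1+\beta(a)\over2}\right)^{j-1}=2^{1-j}+O(\eta).$$
If two rows $a,a'$ in $\cal R$ lie in different cosets, then $a+a'\notin U$,
and both are counted with probability
$$\left({1+\beta(a)+\beta(a')+\beta(a+a')\over4}\right)^{j-1}
=4^{1-j}+O(\eta).$$
At most $2^{j-1}N_2$ ordered pairs of rows in $\cal R$ lie in a common coset.
Since $N=O(\log n)$, we obtain
\begin{align*}
\E X_i&=2^{1-j}N_2+o(\log n),\\
{\rm Var}\,X_i&\le2^{j-1}N_2+O(\eta N_2^2)=o(\log^2n).
\end{align*}
By Chebyshev's inequality and (\ref{dimL}), with probability $1-o(1)$,
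\begin{equation}\label{dimL2}
\dim L_i\le2^{1-j}N+o(\log n)\le(1-\gamma2^{-j})\log n.
\end{equation}

The space $L_i$ does not depend on $p_i$. Given the other positions, the
values of the forms in $L_i$ divide the $n$ positions into at most
$2^{\dim L_i}$ classes. When (\ref{dimL2}) holds, the conditional probability
that $p_i$ falls in a class with fewer than $2j$ members is at most
$$2j\,2^{\dim L_i}/n\le2j\,n^{-\gamma2^{-j}}=o(1).$$
The positions $p_1,\ldots,p_j$ are also distinct with probability $1-o(1)$.
By a union bound over $i$, some choice satisfies the hypotheses of
Lemma~\ref{LemTwin}.
\endofproof

\begin{corollary}\label{CorMain}
For fixed $t\ge2$, every asymptotically optimal sequence of codes satisfies
$$2^{t-1}-o(1)\le{\rho_{2t+1}\over\log n}\le4^t\ln2+o(1).$$
For large $n$, the largest stopping distance $s^*$ of a full-rank
parity-check matrix satisfies
$$\lfloor\log t\rfloor+1\le s^*\le2\lfloor\log t\rfloor+4.$$
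For long BCH codes, we also have $s^*\le l_0(t)$.
\end{corollary}
\beginofproof The bounds on $\rho_{2t+1}$ follow from Theorem~\ref{ThmMain}
with $j=t$ and Lemma~\ref{LemHS} with $l=2t$. For the upper bound on $s^*$,
apply Theorem~\ref{ThmMain} with $j=\lfloor\log t\rfloor+2$ and $\gamma=1/2$,
noting that $2^{j-1}\ge t+1$. For the lower bound, apply Lemma~\ref{LemHS}
with $l=\lfloor\log t\rfloor$. Since $2^l\ln2<t$, it gives $\rho_{l+1}=r$ for
large $n$. The last assertion follows from Theorem~\ref{ThmEnum}.
\endofproof

Some hypothesis on the redundancy is necessary. The following standard random
construction, of the kind used in \cite{KG}, shows that the exponential cost
disappears if the redundancy may grow by a constant factor.

\begin{example}\label{ExSparse}
Take $N=\lceil2et\ln(2n)\rceil\approx3.77\,t\log n$ rows, with independent
entries equal to one with probability $1/(2t)$. A row has weight one on a
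given set of $j\le2t$ positions with probability at least $j/(2et)$. The set
is therefore stopping with probability at most $(2n)^{-j}$. Since
$\sum_{j\ge1}\binom nj(2n)^{-j}<1$, some such matrix has $s\ge2t+1$. Its null
space has $d\ge2t+1$ and $r\le\rho_{2t+1}\le N$.
\end{example}

\section{Computing the Stopping Redundancy of Random Codes of Distance Four}

For $l=3$, Lemma~\ref{LemHS} gives $\rho_4\le\max\{r,\kappa\log n+4\}$ for
every code with $d\ge4$, where
$$\kappa={3\over e_3}={3\over3-\log5}\approx4.424.$$
Special codes do better: the extended Hamming code has $\rho_4=2\log n-1$
\cite{SV,Etz}. We show that for random codes the constant $\kappa$ is exact,
even though the rows may be chosen after seeing the code.

Fix a list of $N$ rows spanning $V^*$, and write $P_3=2^{-\lambda}$. For
$y\in V$, let $V_y$ be the common kernel of the rows $a$ with $a(y)=1$, and
let $k(y)$ be its codimension.

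\begin{lemma}\label{LemTriple}
The stopping triples with sum $y$ are exactly the triples
\begin{equation}\label{triples}
(y+w_1,\ y+w_2,\ y+w_1+w_2),\quad w_1,w_2\in V_y.
\end{equation}
Furthermore, $P_3=\E\,4^{-k(y)}$ for uniform $y\in V$, and
$\lambda\le\min\{r,Ne_3\}$.
\end{lemma}
\beginofproof On a triple with sum $y$, a row with $a(y)=0$ has even weight,
and a row with $a(y)=1$ has weight one or three. So the triple is stopping if
and only if each entry lies in $y+V_y$. This gives (\ref{triples}) and the
formula for $P_3$.

The term $y=0$ shows that $P_3\ge2^{-r}$. Also, $k(y)$ is at most the number
of rows with $a(y)=1$, so
$$P_3\ge\E\prod_a\left({5\over8}+{3\over8}(-1)^{a(y)}\right)
\ge\left({5\over8}\right)^N=2^{-Ne_3}.$$
The product runs over the rows. The second inequality holds because every term
in its expansion has non-negative mean.
\endofproof

A lower bound on $P_3$ does not by itself put a stopping triple among $n$
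random columns. Most stopping triples might contain a vector, or a pair of
vectors, of a kind that never occurs in the sample. The next lemma excludes
this. Expectations refer to uniform $(x_1,x_2,x_3)\in V^3$, and
$x_J=(x_i)_{i\in J}$.

\begin{lemma}\label{LemSpread}
There is an absolute constant $\nu_0$ with the following property. If
$\nu\ge\nu_0$ and $\nu^3\ge100\cdot2^\lambda$, then some function $F\ge0$ on
$V^3$, supported on stopping triples, satisfies $\E F\ge1/5$ and
$$\E[F\mid x_J]\le\nu^{|J|}\quad\mbox{for all }
\emptyset\ne J\subseteq\{1,2,3\}.$$
\end{lemma}
\beginofproof Let $\mu$ be the uniform distribution on stopping triples, and
let $G$ be its density with respect to the uniform distribution on $V^3$.
Thus $G$ is symmetric and takes the values $0$ and $2^\lambda$. Call a vector
$x_1$ {\em heavy} if $\E[G\mid x_1]>\nu$, and a pair $(x_1,x_2)$ heavy if
$\E[G\mid x_1,x_2]>\nu^2$. Define $F$ to equal $G$ on triples with no heavy
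entry and no heavy pair, and to equal zero elsewhere. The upper bounds then
hold by construction, and it remains to bound $\E F$.

We first treat heavy vectors. They form a fraction at most $1/\nu$ of $V$.
Hence, under $\mu$, all three entries are heavy with probability at most
$2^\lambda\nu^{-3}\le1/100$. Given their sum $y$, the three entries are
pairwise independent and uniform on $y+V_y$, by (\ref{triples}). If a
fraction $\theta$ of this coset is heavy, the probability that all or none of
the entries are heavy is
$$1-3\theta(1-\theta)\ge1/4,$$
as in Goodman's count of monochromatic triangles \cite{Goo}. So no entry is
heavy with probability at least $24/100$.

We next show that $(x_1,x_2)$ is heavy with $\mu$-probability at most
$1/100$. If $2^\lambda\le\nu^2$, no pair is heavy. We may thus assume that
$\lambda>2\log\nu_0$. By Lemma~\ref{LemCoset},
$$\E[G\mid x_1,x_2]=2^{\lambda-R},$$
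where $R$ is the rank of the rows of weight at most one on $(x_1,x_2)$. Since
$2^{2\lambda/3}\le\nu^2$, the pair is not heavy when $R\ge\lambda/3$.

Under $\mu$, the sum equals $y$ with probability $2^{\lambda-r}4^{-k(y)}$.
Therefore $k(y)>0.51\lambda$ with probability at most $2^{-\lambda/50}$. Fix
$y$ with $k(y)\le0.51\lambda$. Since $r\ge\lambda$, the dimension $D$ of
$V_y$ is at least $0.49\lambda$. The rows span $V^*$, so we can select $D$ of
them whose restrictions to $V_y$ are linearly independent. By
(\ref{triples}), their $2D$ values on $x_1$ and $x_2$ are independent uniform
bits. The number of selected rows of weight at most one on $(x_1,x_2)$ is
thus binomial with parameters $D$ and $3/4$. By Hoeffding's inequality,
except with probability at most $e^{-D/200}$,
$$R\ge0.7D\ge0.343\lambda>\lambda/3.$$
If $\nu_0$ is large enough, the two exceptional probabilities add up to at
most $1/100$.

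There are three pairs, so $\E F\ge24/100-3/100>1/5$.
\endofproof

The remaining step is a second moment computation of the kind used for spread
measures \cite{MNSZ}.

\begin{theorem}\label{ThmRandom}
Let $\cal C$ be the null space of a uniformly random binary $r\times n$
matrix, where $r-3\log n\to\infty$ and $n-r\to\infty$. For every fixed
$0<\delta<1$, with probability tending to one, $\cal C$ has redundancy $r$
and $d\ge4$, and
$$\max\{r,(1-\delta)\kappa\log n\}\le\rho_4\le\max\{r,\kappa\log n+4\}.$$
\end{theorem}
\beginofproof The matrix has rank less than $r$ with probability at most
$2^{r-n}$, and $d<4$ with probability at most $n^32^{-r}$. Outside these
events, $\rho_4\ge r$, and Lemma~\ref{LemHS} gives the upper bound.

Let $N=\lfloor(1-\delta)\kappa\log n\rfloor$. We may assume that $r\le N$,
since otherwise nothing remains to be proved. Fix a spanning list of $N$
forms before drawing the columns $h_1,\ldots,h_n$. By Lemma~\ref{LemTriple},
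$2^\lambda\le n^{3(1-\delta)}$. For large $n$, Lemma~\ref{LemSpread}
therefore provides a function $F$ with $\nu=5n^{1-\delta}$.

Put $b=\lceil10\nu\rceil$, and take three disjoint sets of $b$ positions. Let
$Z$ be the average of $F$ over the $b^3$ triples of columns whose $i$th entry
comes from the $i$th set. Then $\E Z=\E F$. Classify pairs of such triples by
the set $J$ of entries in which their positions agree. A given $J$ accounts
for a fraction at most $b^{-|J|}$ of the pairs, so
\begin{align*}
\E Z^2&\le(\E F)^2+\sum_{J\ne\emptyset}b^{-|J|}\,
\E\left(\E[F\mid x_J]^2\right)\\
&\le(\E F)^2+\left((1+\nu/b)^3-1\right)\E F\\
&\le(\E F)^2+0.331\,\E F<3(\E F)^2.
\end{align*}
By the Cauchy--Schwarz inequality, $Z>0$ with probability at least $1/3$. In
that event, the $3b$ positions contain a stopping set of size three.

There are $\lfloor n/(3b)\rfloor=\Omega(n^\delta)$ disjoint groups of $3b$
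positions, and their columns are independent. Hence the fixed list has
$S_3=0$ with probability $\exp(-\Omega(n^\delta))$. The number of lists is at
most $2^{rN}=2^{O(\log^2n)}$. So, with probability tending to one, every
spanning list of $N$ forms has $S_3>0$. Shorter lists are covered by
repeating a row. Thus $\rho_4>N$.
\endofproof

\begin{corollary}
If $r-3\log n\to\infty$ and $4\log n-r\to\infty$, then, with probability
tending to one, the random code has $d=4$ and stopping redundancy
$$\rho_d=\left({3\over3-\log5}+o(1)\right)\log n.$$
\end{corollary}
\beginofproof The events that given $4$-sets of columns sum to zero are
pairwise independent, and their expected number $\binom n42^{-r}$ tends to
infinity. By Chebyshev's inequality, $d\le4$ with probability tending to one.
Since $r<4\log n<\kappa\log n$, the result follows from
Theorem~\ref{ThmRandom}.
\endofproof

Four questions are not settled here. Theorem~\ref{ThmEnum} does not cover
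sizes below $l_0(t)$. The bounds for BCH codes in Theorem~\ref{ThmBCH} differ
by a factor of order $t$. For general asymptotically optimal codes,
Corollary~\ref{CorMain} places the base of the exponential only between two
and four. Finally, the proof of Theorem~\ref{ThmRandom} uses the pairwise
independence in (\ref{triples}), which is special to triples, and we have not
determined the corresponding constant for $d\ge5$.

\end{document}
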